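\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\QA}{\textsc{Q-ANCHOR}}

\title{Two Noise Levels Suffice: The Shot Cost of Removing\\ the ZNE Error Floor in Quantum Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \QA\ method of Ngo, Nguyen, Xing and Thai uses zero-noise extrapolation (ZNE) to divide the hardware bias in quantum federated learning by a factor $\kappa_b$, while multiplying the variance by a factor $\kappa_v$. An error floor remains. We determine how far it can be lowered with two noise levels, under Pauli noise with $m$ unknown rates, each at most $\mu/m$. Ordinary ZNE with a fixed set of scale factors always leaves a floor. We show that the floor disappears if clients may also insert Pauli gates, and that this requires no calibration circuit. For fixed $\mu$, accuracy $\eps$ costs $\widetilde\Theta(\min\{m,\eps^{-2}\}\,\eps^{-2})$ shots, and the lower bound holds for every adaptive algorithm. The optimal trade-off is therefore $\kappa_v=\widetilde\Theta(\min\{m,\kappa_b^2\})$. These rates hold for every $\mu$ with scale factors $\{1,2\}$. With $\{1,3\}$ they hold for $\mu<\pi$ and fail for $\mu>\pi$.
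\end{abstract}

\section{Introduction}

In quantum federated learning (QFL), clients train a shared parameterized quantum circuit (PQC) on their own data and devices. Device noise biases their gradients, and averaging over clients need not remove that bias. Ngo et al.~\cite{ngo} bound the resulting error floor of FedAvg~\cite{fedavg} by $O(U_q^2)$, where $U_q$ bounds the bias. Their method \QA\ corrects local updates with ZNE gradients. Its stated guarantee has a floor $U_q^2/\kappa_b^2$ and a variance term proportional to $\kappa_v$. Both factors are inputs to their analysis, so the analysis does not say how good they can be.

One way to raise $\kappa_b$ is to use more and more noise levels. A device, however, offers few reliable ones; the experiments of~\cite{ngo} use three. We ask how far the floor can be lowered when the number of levels stays fixed.

Clients in QFL have a second resource. They can change their single-qubit rotations, and in this way insert Pauli errors on purpose. Inserting errors at the correct rates has the same effect as amplifying the noise. A client can therefore search for insertion rates that make its native circuit imitate the amplified one, and then cancel noise at those rates. The true rates are usually not identifiable from one circuit. We show that every good imitation still gives the correct noiseless value, and we find the optimal cost of doing so.

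\medskip\noindent\textbf{Contributions.} Write $m_\eps=\min\{m,\eps^{-2}\}$, where $m$ is the number of unknown noise rates.

\noindent\textbf{(i) Two unavoidable floors.} Insertions at one noise level leave a floor. So does any fixed set of levels without insertions, which is the access that \QA\ uses (Theorem~\ref{thm:floor}).

\noindent\textbf{(ii) An estimator with no floor.} With two levels and insertions, $O(m_\eps\eps^{-2})$ shots give accuracy $\eps$ (Theorem~\ref{thm:upper}). This is $O(\eps^{-4})$ however many rates are unknown. The condition on the second level is sharp, apart from one boundary case (Proposition~\ref{prop:alias}).

\noindent\textbf{(iii) A matching lower bound.} Every adaptive two-level algorithm needs $\widetilde\Omega(m_\eps\eps^{-2})$ shots (Theorem~\ref{thm:lower}). This is our main result. With known rates $O(\eps^{-2})$ shots suffice, so the factor $m_\eps$ is the price of not knowing them.

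\noindent\textbf{(iv) Consequences for QFL.} We obtain the optimal relation between $\kappa_b$ and $\kappa_v$. For a fixed number of parameters and any number of clients, we also obtain the shot complexity of training. Both are tight up to logarithms (Theorem~\ref{thm:qfl}).

\section{Preliminaries}

\subsection{Federated Training of Quantum Circuits}

There are $N$ clients with ideal objectives $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1N\sum_if_i$. An algorithm \emph{trains to accuracy $\eps$} if, on every instance, it returns $\hat x$ with $\|\nabla f(\hat x)\|\le\eps$ with probability at least $3/4$. For the circuits considered here, the parameter-shift rule~\cite{mitarai} gives
\[
\partial_lf_i(x)=\tfrac12\bigl[f_i(x+\tfrac\pi2e_l)-f_i(x-\tfrac\pi2e_l)\bigr].
\]

\subsection{Pauli Noise and Noise Scaling}

We use Pauli--Lindblad noise~\cite{berg}. A circuit has $m$ fault locations. Location $j$ carries a Pauli operator $P_j$ and a rate $r_j\ge0$. At scale factor $\ell$, the operator $P_j$ is applied there a $\mathrm{Poisson}(\ell r_j)$ number of times, independently over $j$. A single-qubit depolarizing channel counts as three locations.

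For $u\subseteq[m]$, let $h(u)$ be the expectation value when exactly the faults in $u$ occur. The ideal value is $h(\emptyset)$. Write $\oplus$ for symmetric difference and $S_jh(u)=h(u\oplus\{j\})$. For $y\in\mathbb C^m$, put $T_y=\exp\sum_jy_j(S_j-I)$. Then $T_yT_{y'}=T_{y+y'}$, and
\begin{equation}\label{eq:T}
T_yh(u)=\sum_v\pi_y(v)h(u\oplus v),\qquad
\pi_y(v)=e^{-\sum_jy_j}\prod_{j\in v}\sinh y_j\prod_{j\notin v}\cosh y_j .
\end{equation}
As an operator on bounded functions, $\|T_y\|\le\exp(\|y\|_1-\Re\sum_jy_j)$. If the faults in $u$ are inserted on purpose, the noisy expectation at scale factor $\ell$ is
\[
g_\ell(u):=T_{\ell r}h(u).
\]
Ordinary ZNE~\cite{temme,li} uses only the values $g_\ell(\emptyset)$. Probabilistic error cancellation (PEC)~\cite{temme} samples the identity $h(\emptyset)=T_{-r}g_1(\emptyset)$, and so needs to know $r$.

\section{Related Works}

\paragraph{Quantum federated learning.}
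After~\cite{ngo}, Emori et al.~\cite{emori} calibrated client updates with echo circuits. Their guarantee concerns noise that attenuates all measured values by a common factor, such as global depolarizing noise. We assume no common attenuation.

\paragraph{Quantum error mitigation.}
The guarantees of Mohammadipour and Li~\cite{ml} for Richardson extrapolation use a number of noise levels that grows with $\log(1/\eps)$. Kumar~\cite{kumar} proves that finitely many amplification settings do not identify the zero-noise value of a general smooth response. Theorem~\ref{thm:floor}(b) is an elementary circuit version of this obstruction.

Unbiased methods usually obtain the noise from elsewhere: from gate characterization~\cite{endo,berg,chen}, or from a sampler of the errors~\cite{xie}. The closest earlier method is that of Strikis et al.~\cite{strikis}. They fit a quasi-probability over Pauli insertions to Clifford circuits whose ideal values are known. We fit to the amplified target circuit itself and use no ideal values. Mari et al.~\cite{mari} combine PEC with noise scaling, and Suchsland et al.~\cite{suchsland} insert errors drawn from a learned noise model.

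The lower bounds of~\cite{takagi,tsubouchi,quek} grow with the accumulated noise. Ours holds at every fixed positive total noise, and concerns the dependence on $\eps$ and $m$. We know of no earlier upper or lower bound for our two-level problem.

\paragraph{Techniques.}
The upper bounds use Maurey's sampling argument, a classical cotangent summation formula, and randomized multilevel estimation~\cite{rhee}. Estimating a functional of an unidentified solution to a linear equation is a familiar idea in instrumental-variable problems~\cite{bennett}.

The hard instance alternates unknown matrices with known orthogonal ones. This idea comes from Forrelation and its variants~\cite{aa,tal,bansal}. There the unknown matrices are diagonal, and the query bounds are at most linear in the dimension. We need dense matrices and a quadratic bound, which we prove by coupling. Encoding a product in a matrix inverse is standard~\cite{hhl}. Nets, Gaussian and spherical concentration, and Dudley's inequality are treated in~\cite{vershynin}.

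\section{Quantum Federated Optimization with Two Noise Levels}

We first fix the model and show where floors are unavoidable. We then give the estimator, the lower bound, and their consequences for training.

\subsection{Problem Setup and Assumptions}

\begin{assumption}[Local models]
The value $f_i(x)$ is the expectation of an observable $O$ with $\|O\|\le1$ at the output of a PQC, averaged over the data of client $i$. Each parameter $x_l$ enters one Pauli rotation $e^{-\mathrm ix_lP/2}$. A shot draws a fresh data point and returns the $\pm1$ outcome of the measurement $\{(I\pm O)/2\}$.
\end{assumption}

\begin{assumption}[Unknown noise rates]
Each client has $m$ known fault locations with unknown rates $r_j\in[0,\mu/m]$. The rates may differ between clients. The bound $\mu>0$ is known.
\end{assumption}

\begin{assumption}[Oracle access]
For each shot the algorithm chooses, possibly adaptively, a client, a point $x$, a scale factor from a given set $\Lambda$, and a set $u$ of inserted faults. Insertions do not change the noise. The algorithm learns about the circuits only through shots.
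\end{assumption}

When a location is next to a layer of general single-qubit rotations, its Pauli operator can be absorbed into their angles. An insertion then adds no gate. We place no restriction on data heterogeneity.

The \emph{scalar problem} is to estimate $h(\emptyset)$ within $\eps$, with probability at least $3/4$, from $\pm1$ shots with means $g_\ell(u)$. Both $r$ and $h:2^{[m]}\to[-1,1]$ are unknown. Estimating $f_i(x)$ is an instance of this problem. So is estimating $\partial_lf_i(x)$: choose one of the two parameter shifts at random and multiply the outcome by its sign. There is also a converse.

\begin{lemma}[Training implies estimation]\label{lem:embed}
For any $N,d\ge1$, an algorithm that trains to accuracy $\eps\le1/8$ solves the scalar problem to accuracy $4\eps$, with the same shots, scale factors and insertions.
\end{lemma}
\begin{proof}
Give every client the state $|0^m\rangle\otimes R_y(x_1)|0\rangle$, with bit flips of rates $r_j$ on the first $m$ qubits. The other parameters act on an unmeasured qubit. Use the observable $\frac12(\sum_uh(u)|u\rangle\langle u|\otimes X+I\otimes Z)$. Then
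\begin{equation}\label{eq:embed}
f(x)=\tfrac12\bigl(h(\emptyset)\sin x_1+\cos x_1\bigr).
\end{equation}
A shot has mean $\frac12(g_\ell(u)\sin x_1+\cos x_1)$, so one scalar shot simulates it. If $\|\nabla f(x)\|\le\eps$, then $|h(\emptyset)\cos x_1-\sin x_1|\le2\eps\le1/4$. This forces $|\cos x_1|\ge1/2$, and hence $|\tan x_1-h(\emptyset)|\le4\eps$.
\end{proof}

Unless stated otherwise, constants $c,C>0$ and $O(\cdot)$ depend only on $\mu$ and $\Lambda$. A tilde hides powers of the logarithm of the inverse accuracy.

\subsection{Error Floors for One Level and for Ordinary ZNE}

\begin{theorem}[Unavoidable floors]\label{thm:floor}
In each of the following cases, no number of shots suffices to train to accuracy $\eps$.
\begin{itemize}
\item[(a)] $\Lambda=\{1\}$, insertions are allowed, and $8\eps<1-e^{-2\mu}$.
\item[(b)] $\Lambda=\{\ell_1,\dots,\ell_k\}$ with $k\le m$, insertions are not used, and $8\eps<\prod_{i}\tanh\frac{\ell_i\mu}{2k}$.
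\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:embed}, it is enough to find two scalar instances with identical shot laws and targets more than $8\eps$ apart. Let $\chi_B(u)=(-1)^{|u\cap B|}$, so that $T_y\chi_B=e^{-2\sum_{j\in B}y_j}\chi_B$.

For (a), compare $h=\chi_{[m]}$ and $r_j\equiv\mu/m$ with $h=e^{-2\mu}\chi_{[m]}$ and $r=0$.

For (b), let $r_j\equiv\mu/m$, and take disjoint blocks $B_1,\dots,B_k$ of size $\lfloor m/k\rfloor$. Each has total rate $\mu'\ge\mu/(2k)$. The two functions
\[
h=\pm\prod_{i=1}^k\frac{\chi_{B_i}-e^{-2\ell_i\mu'}}{1+e^{-2\ell_i\mu'}}
\]
have $g_{\ell_i}(\emptyset)=0$ for all $i$, and $h(\emptyset)=\pm\prod_i\tanh(\ell_i\mu')$.
\end{proof}

Part (b) holds with identical clients. No change of aggregation rule, momentum or extrapolation formula can therefore remove the floor of \QA\ at fixed scale factors.

\subsection{Removing the Floor by Matching Two Noise Levels}

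From now on $\Lambda=\{1,\lambda\}$ and $\tau=\lambda-1>0$. Call $(\lambda,\mu)$ \emph{regular} if
\[
\tau\mu<2\pi\qquad\text{or}\qquad1/\tau\in\mathbb N .
\]
Algorithm~\ref{alg} works on $n\le m$ sampled locations. For $y\in\mathbb C^n$ it uses the weight
\[
W(y)=(1+n\|y\|_\infty)^4\exp\Bigl(n\|y\|_\infty-\Re\sum\nolimits_ty_t\Bigr),
\]
which satisfies $W(y+y')\le W(y)W(y')$.

\begin{algorithm}[h]
\caption{Two-level matching}\label{alg}
\begin{algorithmic}[1]
\Require integers $n\le m$ and $Q\ge1$
\State If $n=m$, set $J_t=t$. Otherwise draw $J_1,\dots,J_n$ independently and uniformly from $[m]$.
\For{$\ell\in\{1,\lambda\}$ and $k\ge0$}
\State Take $Q_k=\lfloor Q/(k+1)^2\rfloor$ shots at scale factor $\ell$. For each one, draw $\mathbf t\in[n]^k$ uniformly, insert $u(\mathbf t)=\{J_{t_1}\}\oplus\dots\oplus\{J_{t_k}\}$, and record the outcome $Y$.
\State Let $\hat a_{\ell,k}(y)$ be the average of $Yy_{t_1}\cdots y_{t_k}$ over these shots, or $0$ if $Q_k=0$.
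\EndFor
\State Set $\hat F_\ell(y)=e^{-\sum_ty_t}\sum_k n^k\hat a_{\ell,k}(y)/k!$.
\State Choose $\theta\in[0,\mu/n]^n$ to minimize $\sup_{y\in\mathbb C^n}|\hat F_\lambda(y)-\hat F_1(y+\tau\theta)|/W(y)$.
\State \Return $\hat h=\hat F_1(-\theta)$, clipped to $[-1,1]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Two levels suffice]\label{thm:upper}
Let $(\lambda,\mu)$ be regular and $0<\eps\le1$. For suitable $n$ and $Q$, Algorithm~\ref{alg} uses at most $Cm_\eps\eps^{-2}$ nonadaptive shots and satisfies $\E|\hat h-h(\emptyset)|\le\eps$.
\end{theorem}

\paragraph{Proof sketch.}
Take $n=m$ and let $H(y)=T_yh(\emptyset)$. The function $\hat F_\ell(y)$ estimates $H(\ell r+y)$, so a match gives $H(\lambda r+y)\approx H(r+\tau\theta+y)$ for all $y$. For $\lambda=2$, substituting $y=-r-\theta$ gives $H(r-\theta)\approx H(0)$. The left side is the output and the right side is the target. In general, the match makes $s\mapsto H(s(r-\theta))$ nearly $\tau$-periodic. When $\tau\mu<2\pi$, this function grows too slowly in the imaginary direction to oscillate with that period, so it is nearly constant. Sampling $n<m$ locations adds an error $O(n^{-1/2})$. Appendix~\ref{app:upper} has the full proof.

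\medskip
We do not claim that the minimization in Algorithm~\ref{alg} is efficient. For $\lambda=2$, the $\eps^{-4}$ rate is attained in polynomial time by a matrix version of the exponential extrapolation formula $g_1^2/g_2$ of~\cite{endo}.

\begin{proposition}[An efficient estimator]\label{prop:ls}
Let $\lambda=2$. For every $n$, an estimator that takes $3n^2$ shots and solves one box-constrained least-squares problem in $n$ variables has root-mean-square error at most $4e^{4\mu}/\sqrt n$.
\end{proposition}

\subsection{Lower Bounds for Adaptive Algorithms}

\begin{theorem}[Main lower bound]\label{thm:lower}
Let $\lambda>1$, $\mu>0$ and $0<\eps\le1/4$. Every algorithm that solves the scalar problem to accuracy $\eps$ with $\Lambda=\{1,\lambda\}$ needs at least
\[
\frac{c\,m_\eps}{\eps^2\log^{20}(2m_\eps)}
\]
shots in the worst case.
\end{theorem}

\paragraph{Proof sketch.}
We encode vectors $w,w'$ in the noise rates, and a matrix $A$ in the response to pairs of faults. Shots then reveal noisy entries of $A$, $Aw'$ and $A^\top w$, while the target is proportional to $w^\top Aw'$. We choose $A$ block bidiagonal. The target becomes a correlation across a product of $O(\log n)$ Gaussian $n\times n$ matrices, separated by known random rotations.

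With a small multiple of $n^2$ queries, an algorithm may learn some rows and columns completely. The rotations prevent it from aligning what it has learned in consecutive factors. Given its transcript, we couple two runs of the product started from opposite vectors, and show that they merge at a geometric rate. The sign of the correlation therefore stays hidden. Appendix~\ref{app:lower} has the full proof.

\medskip
The next example shows that regularity is needed in Theorem~\ref{thm:upper}.

\begin{proposition}[Aliasing]\label{prop:alias}
Let $\tau\mu>2\pi$ and $1/\tau\notin\mathbb N$, and let $\Lambda$ be a finite subset of $\{1,1+\tau,1+2\tau,\dots\}$. For all large even $m$, solving the scalar problem to accuracy $c$ needs at least $cm^2$ shots.
\end{proposition}

For the scale factors $\{1,3,5\}$ used in~\cite{ngo}, a shot count independent of $m$ is thus possible at every accuracy if $\mu<\pi$, and is not if $\mu>\pi$. Both propositions are proved in Appendix~\ref{app:props}.

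\subsection{The Optimal Bias--Variance Trade-off and the Cost of Training}

A raw one-shot estimate of $\partial_lf_i(x)$ has worst-case variance $1$ and worst-case bias of constant order. To compare estimators at an equal budget, consider those that use at most one shot on average and have bias at most $b$ on every instance. Let $\kappa_v^\star(b)$ be the infimum of their worst-case variances. In the notation of~\cite{ngo}, $\kappa_b\asymp1/b$.

\begin{theorem}[Consequences for QFL]\label{thm:qfl}
Let $(\lambda,\mu)$ be regular, and let $b,\eps\le c$.
\begin{itemize}
\item[(a)] $c\,m_b/\log^{20}(2m_b)\le\kappa_v^\star(b)\le C\,m_b\log^3(1/b)$.
\item[(b)] For fixed $d$, training to accuracy $\eps$ takes $\widetilde\Theta(m_\eps\eps^{-2})$ shots in total, uniformly in $N$.
\item[(c)] For every $d$ and $N$, minibatch SGD reaches $\E\|\nabla f(\hat x)\|^2\le\eps^2$ with $O(d^3m\,\eps^{-4}\log^3(d/\eps))$ shots in expectation.
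\end{itemize}
\end{theorem}

\paragraph{Proof sketch.}
A randomized telescoping sum over accuracies turns Theorem~\ref{thm:upper} into an estimator with one shot on average. Running it at a random client removes the dependence on $N$. The lower bounds follow from Theorem~\ref{thm:lower} and Lemma~\ref{lem:embed}. See Appendix~\ref{app:qfl}.

\paragraph{Discussion.}
Part (a) says that $\kappa_v=\widetilde\Theta(\min\{m,\kappa_b^2\})$. While $\kappa_b^2\le m$, dividing the floor $U_q^2/\kappa_b^2$ by some factor multiplies the variance by the same factor, up to logarithms. Beyond that point, further reduction of the floor costs only logarithmic factors.

\section{Conclusion}

Two noise levels and Pauli insertions together remove the error floor of ZNE-guided QFL, although neither does so alone. We determined the cost up to logarithmic factors.

The results assume exact noise scaling, objectives that are expectation values, and a fixed bound $\mu$ on the total rate. The lower bounds are oracle bounds. They do not cover a learner that simulates the circuit, runs separate calibration circuits, or measures other observables. Theorem~\ref{thm:lower} is specific to two levels, and the optimal rate with three or more remains open.

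\begin{thebibliography}{99}\small
\bibitem{ngo} H. M. Ngo, Q. Nguyen, W. Xing, M. T. Thai. Q-ANCHOR: Federated quantum learning with ZNE-guided correction. arXiv:2605.30075.
\bibitem{fedavg} B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
\bibitem{mitarai} K. Mitarai, M. Negoro, M. Kitagawa, K. Fujii. Quantum circuit learning. Phys. Rev. A 98, 2018.
\bibitem{berg} E. van den Berg, Z. Minev, A. Kandala, K. Temme. Probabilistic error cancellation with sparse Pauli--Lindblad models on noisy quantum processors. Nature Physics 19, 2023.
\bibitem{temme} K. Temme, S. Bravyi, J. Gambetta. Error mitigation for short-depth quantum circuits. Phys. Rev. Lett. 119, 2017.
\bibitem{li} Y. Li, S. Benjamin. Efficient variational quantum simulator incorporating active error minimization. Phys. Rev. X 7, 2017.
\bibitem{emori} H. Emori, M. Uchihara, Y. Tokunaga. Quantum federated learning based on Bures--Uhlmann geometry for heterogeneous noisy clients. arXiv:2608.28379.
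\bibitem{ml} P. Mohammadipour, X. Li. Direct analysis of zero-noise extrapolation. arXiv:2502.20673.
\bibitem{kumar} A. Kumar. When can zero-noise extrapolation be trusted? arXiv:2610.28705.
\bibitem{endo} S. Endo, S. Benjamin, Y. Li. Practical quantum error mitigation for near-future applications. Phys. Rev. X 8, 2018.
\bibitem{chen} E. H. Chen et al. Disambiguating Pauli noise in quantum computers. arXiv:2505.22629.
\bibitem{xie} H. Xie, N. Yoshioka, K. Tsubouchi, Y. Li. Noise-agnostic unbiased quantum error mitigation for logical qubits. arXiv:2504.12864.
\bibitem{strikis} A. Strikis, D. Qin, Y. Chen, S. Benjamin, Y. Li. Learning-based quantum error mitigation. arXiv:2005.07601.
\bibitem{mari} A. Mari, N. Shammah, W. Zeng. Extending quantum probabilistic error cancellation by noise scaling. arXiv:2108.02237.
\bibitem{suchsland} P. Suchsland et al. Quantum error mitigation from information dynamics. arXiv:2609.31934.
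\bibitem{takagi} R. Takagi, H. Tajima, M. Gu. Universal sampling lower bounds for quantum error mitigation. arXiv:2208.09178.
\bibitem{tsubouchi} K. Tsubouchi, T. Sagawa, N. Yoshioka. Universal cost bound of quantum error mitigation based on quantum estimation theory. arXiv:2208.09385.
\bibitem{quek} Y. Quek et al. Exponentially tighter bounds on limitations of quantum error mitigation. arXiv:2210.11505.
\bibitem{rhee} C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research 63, 2015.
\bibitem{bennett} A. Bennett et al. Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.
\bibitem{aa} S. Aaronson, A. Ambainis. Forrelation: A problem that optimally separates quantum from classical computing. STOC, 2015.
\bibitem{tal} A. Tal. Towards optimal separations between quantum and randomized query complexities. FOCS, 2020.
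\bibitem{bansal} N. Bansal, M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. STOC, 2021.
\bibitem{hhl} A. Harrow, A. Hassidim, S. Lloyd. Quantum algorithm for linear systems of equations. Phys. Rev. Lett. 103, 2009.
\bibitem{vershynin} R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.
\end{thebibliography}

\appendix
\section{Complete Proofs}

\subsection{The Upper Bound (Theorem~\ref{thm:upper})}\label{app:upper}

For $y\in\mathbb C^n$, let $\tilde T_y=\exp\sum_ty_t(S_{J_t}-I)$ and $H(y)=\tilde T_yh(\emptyset)$. Put $\tilde r_t=(m/n)r_{J_t}\in[0,\mu/n]$, and define
\[
\Xi=\max_{\ell\in\{1,\lambda\}}\ \sup_{y\in\mathbb C^n}\frac{|\hat F_\ell(y)-H(\ell\tilde r+y)|}{W(y)} .
\]

\paragraph{Step I: uniform estimation.}
\begin{lemma}\label{lem:unif}
$\E\Xi\le C\bigl(\sqrt{n/Q}+\mathbf 1_{n<m}\,n^{-1/2}\bigr)$.
\end{lemma}
\begin{proof}
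Let $\tilde g_\ell=\tilde T_{\ell\tilde r}h$. Put $a_{\ell,k}(y)=\E_{\mathbf t}[y_{t_1}\cdots y_{t_k}g_\ell(u(\mathbf t))]$, and define $\tilde a_{\ell,k}$ in the same way from $\tilde g_\ell$. Expanding the exponential gives
\[
H(\ell\tilde r+y)=e^{-\sum_ty_t}\sum_kn^k\tilde a_{\ell,k}(y)/k! .
\]
The polynomials $\hat a_{\ell,k}$ and $\tilde a_{\ell,k}$ are homogeneous of degree $k$, and $\sum_k(k+1)^4s^k/k!\le C(1+s)^4e^s$ for $s\ge0$. Hence
\[
\Xi\le C\sum_{\ell,k}(k+1)^{-4}\sup|\hat a_{\ell,k}-\tilde a_{\ell,k}|,
\]
where suprema are now over $\|y\|_\infty\le1$. We split each term at $a_{\ell,k}$.

\emph{Shot noise.} Condition on $J$. The functions $(\mathbf t,Y)\mapsto Yy_{t_1}\cdots y_{t_k}$ are bounded by $1$ and are $k$-Lipschitz in $y$ for $\|\cdot\|_\infty$. They have uniform $\eta$-nets of size $(1+2k/\eta)^{2n}$. Dudley's inequality gives
\[
\E\sup|\hat a_{\ell,k}-a_{\ell,k}|\le C(k+1)\sqrt{n/Q_k}\le C(k+1)^2\sqrt{n/Q}.
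\]
If $Q_k=0$, the final bound still holds, since $|a_{\ell,k}|\le1$ and $(k+1)^2>Q$.

\emph{Sampling of locations.} If $n=m$, then $a_{\ell,k}=\tilde a_{\ell,k}$. Otherwise use $\sup|a_{\ell,k}-\tilde a_{\ell,k}|\le\E_{\mathbf t}|(g_\ell-\tilde g_\ell)(u(\mathbf t))|$, and fix $\mathbf t$. Write
\[
\tilde T_{\ell\tilde r}=\prod_{t=1}^ne^{X_t/n},\qquad X_t=\ell mr_{J_t}(S_{J_t}-I).
\]
The $X_t$ are independent and identically distributed, $\|X_t\|\le2\ell\mu$, and $e^{\E X_t}=T_{\ell r}$. Each factor is a contraction within $C/n$ of $I$.

Resample the factors with indices $t_1,\dots,t_k$. This changes the product by at most $Ck/n$ and makes it independent of $u(\mathbf t)$. For fixed $u$, the Efron--Stein inequality bounds the variance of $(\prod_te^{X_t/n})h(u)$ by $C/n$. Its mean is $(\E e^{X_1/n})^nh(u)$. This is within $C/n$ of $g_\ell(u)$, because the contractions $\E e^{X_1/n}$ and $e^{\E X_1/n}$ differ by at most $C/n^2$. Thus $\E\sup|a_{\ell,k}-\tilde a_{\ell,k}|\le C(k+1)/\sqrt n$. Summing over $\ell$ and $k$ proves the lemma.
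\end{proof}

\paragraph{Step II: every good match gives the correct value.}
\begin{lemma}\label{lem:match}
If $(\lambda,\mu)$ is regular, then $|\hat F_1(-\theta)-h(\emptyset)|\le C\,\Xi$.
\end{lemma}
\begin{proof}
The objective that defines $\theta$ is lower semicontinuous, so a minimizer exists. Its value at $\tilde r$ is at most $C\Xi$, by submultiplicativity of $W$. Its value at $\theta$ is no larger, and therefore
\[
|H(\lambda\tilde r+y)-H(\tilde r+\tau\theta+y)|\le C\,\Xi\,W(y)\qquad\text{for all }y.
\]
Let $\phi(s)=H(s(\tilde r-\theta))$, and substitute $y=s(\tilde r-\theta)-\tilde r-\tau\theta$. The vector $\tilde r-\theta$ is real, and $n\|\tilde r-\theta\|_\infty\le\mu$. For $|\Re s|\le1+\tau$ we obtain
\begin{equation}\label{eq:period}
|\phi(s+\tau)-\phi(s)|\le C\,\Xi\,(1+|s|)^4e^{\mu|\Im s|},\qquad|\phi(s)|\le Ce^{\mu|\Im s|}.
\end{equation}
We have $\phi(0)=h(\emptyset)$ and $|\hat F_1(-\theta)-\phi(1)|\le C\Xi$. Write $1=k\tau+s_0$ with $k$ an integer and $0\le s_0<\tau$. Telescoping \eqref{eq:period} gives $|\phi(1)-\phi(s_0)|\le C\Xi$. If $s_0=0$, we are done.

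Otherwise regularity gives $\mu<2\pi/\tau$. Put $c_0=(s_0-\tau)/2$ and
\[
\mathcal K(s)=\frac\pi\tau\Bigl(\cot\frac{\pi(s-s_0)}\tau-\cot\frac{\pi s}\tau\Bigr).
\]
This kernel is $\tau$-periodic and is $O(e^{-2\pi|\Im s|/\tau})$ away from its poles. Its only poles in the strip $c_0\le\Re s\le c_0+\tau$ are $s_0$ and $0$, with residues $1$ and $-1$. The residue theorem gives
\[
\phi(s_0)-\phi(0)=\frac1{2\pi\mathrm i}\int_{\Re s=c_0}\bigl(\phi(s+\tau)-\phi(s)\bigr)\mathcal K(s)\,ds .
\]
The horizontal sides of the contour vanish by the second bound in \eqref{eq:period}. By the first bound, the integral has modulus at most $C\Xi$.
\end{proof}

\paragraph{Step III: choice of parameters.}
The algorithm takes at most $4Q$ shots. Set $n=\min\{m,\lceil C'\eps^{-2}\rceil\}$ and $Q=\lceil C'n\eps^{-2}\rceil$ with $C'$ large. Lemmas~\ref{lem:unif} and~\ref{lem:match} then prove Theorem~\ref{thm:upper}.\qed

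\subsection{The Lower Bound (Theorem~\ref{thm:lower})}\label{app:lower}

Here $n$ is a new large integer and $p=3\lceil2\log_2n\rceil+1$. Norms of vectors and matrices are Euclidean and spectral. In Steps I and II all constants are absolute.

\paragraph{Step I: a hidden sign in a product of matrices.}
Let $U_0,\dots,U_p$ be Haar orthogonal $n\times n$ matrices, and let $Z_1,\dots,Z_p$ have $\mathcal N(0,1/n)$ entries, all independent. Define
\[
q_0=\mathbf 1/\sqrt n,\qquad z_i=Z_iq_{i-1},\qquad q_i=U_iz_i/\|z_i\| .
\]
Under $\PP_\sigma$, for $\sigma\in\{-1,0,1\}$, let $\omega=\sigma\gamma\sqrt n\,q_p+\mathcal N(0,I_n)$. An algorithm receives $\omega$ and all the $U_i$, and makes $Q$ adaptive queries. The query $(i,a,b)$ returns $\alpha\sqrt n(Z_i)_{ab}+\mathcal N(0,1)$, with fresh noise. The transcript $\mathcal T$ consists of the input, the random seed and the answers.

\begin{lemma}[The sign stays hidden]\label{lem:chain}
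There are $\gamma,\delta\in(0,1/4)$ with the following property. If $Q\alpha^2\le\delta n^2$, then the laws of $\mathcal T$ under $\PP_1$ and $\PP_{-1}$ have total variation distance $o(1)$ as $n\to\infty$, uniformly over $\alpha$ and the algorithm.
\end{lemma}

\begin{proof}
We work under $\PP_0$ until the last part.

\emph{1. The posterior.} Given $\mathcal T$, the entries of all the $Z_i$ are independent Gaussians. Write their means as $(R_i)_{ab}$ and their variances as $(1-(M_i)_{ab})/n$. An entry queried $\nu$ times has $(M_i)_{ab}=\alpha^2\nu/(1+\alpha^2\nu)$. Hence $0\le(M_i)_{ab}\le1$ and $\sum_{a,b}(M_i)_{ab}\le\delta n^2$.

Condition on all the $U_j$ and on the $Z_j$ with $j\ne i$, and let the vectors $x,y$ depend only on these. This conditioning does not change the posterior of $Z_i$. As queries arrive, the posterior mean of $x^\top Z_iy$ is a martingale with conditionally Gaussian increments. Their variances sum to $\frac1n\sum_{a,b}(M_i)_{ab}x_a^2y_b^2$. The exponential martingale bound gives, conditionally,
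\begin{equation}\label{eq:mart}
\PP_0(|x^\top R_iy|>t)\le2e^{-t^2/(2V)},\qquad V=\min\bigl\{\|x\|^2\|y\|^2/n,\ \delta n\|x\|_\infty^2\|y\|_\infty^2\bigr\}.
\end{equation}

\emph{2. Likely events.} Fix a small $\eta>0$. Then take $\kappa$ small in terms of $\eta$, and $\delta\le\kappa\eta^2$ small in terms of both. Below, $C$ and $O(\cdot)$ do not depend on these choices. Call an event \emph{likely} if it fails with probability at most $e^{-c_*n}$ for large $n$, where $c_*>0$ depends only on $\eta$. An intersection of $O(p)$ likely events is likely.

Let $k=\lceil\kappa n\rceil$. Call a vector in the unit ball \emph{sparse} if it has at most $k$ nonzero entries, and \emph{flat} if all its entries have modulus at most $k^{-1/2}$. Write $y=y^s+y^f$, where $y^s$ keeps the $k$ entries of largest modulus. If $\|y\|\le1$, then $y^s$ is sparse and $y^f$ is flat. Define the norm
\[
|y|_k=\|y^s\|=\max_{x\text{ sparse}}x^\top y .
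\]
The following events are likely, for all $1\le i\le p$:
\begin{itemize}
\item[(E1)] $\|R_i\|\le8$.
\item[(E2)] $|x^\top R_iy|\le\eta^2$ for all flat $x,y$.
\item[(E3)] $|x^\top By|\le\eta$ for all sparse $x,y$ and all $B\in\{U_{i-1},\,U_i,\,U_iR_i,\,R_iU_{i-1}\}$.
\item[(E4)] $|q_{i-1}|_k\le\eta$, \ $|R_iq_{i-1}|_k\le\eta$, \ and $\|z_i\|\ge1/2$.
\end{itemize}
To check them, recall that a symmetric convex body in $\mathbb R^j$ has a $\frac14$-net of size $9^j$ in its own norm. The supremum of a bilinear form over two such bodies is at most twice its maximum over the nets.

For (E1) and (E2), apply \eqref{eq:mart} to $81^n$ pairs, with $V\le1/n$ and $V\le\delta/(\kappa^2n)$ respectively. For (E3) there are $\binom nk^281^k=e^{O(n\kappa\log(1/\kappa))}$ pairs. Each fails with probability at most $2e^{-\eta^2n/8}$, by spherical concentration or by \eqref{eq:mart}. The same union bound gives the first two parts of (E4). Here we use that $q_{i-1}$ does not depend on $Z_i$, and is either $q_0$ or uniform on the sphere. Finally, $n\|z_i\|^2$ is chi-squared with $n$ degrees of freedom.

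\emph{3. Three layers contract.} We claim that (E1)--(E4) imply
\begin{equation}\label{eq:contract}
\|R_{i+2}U_{i+1}R_{i+1}U_iR_i\|\le C\eta,\qquad\|R_iq_{i-1}\|\le C\eta .
\end{equation}
Let $R$ be any $R_j$ or $R_j^\top$, let $\|y\|\le1$, and put $z=Ry^f$. The vector $z^f/8$ is flat, so $\|z^f\|^2=(z^f)^\top Ry^f\le8\eta^2$. Consequently
\begin{equation}\label{eq:split}
Ry=Ry^s+(Ry^f)^s+O(\eta),
\end{equation}
where the middle term is $8$ times a sparse vector.

For unit vectors $x,y$, put $y'=U_iR_iy$ and $x'=U_{i+1}^\top R_{i+2}^\top x$. By \eqref{eq:split} and (E3), both $|x'|_k$ and $|y'|_k$ are at most $C\eta$. Both vectors have norm at most $8$. Splitting them into their two parts and using (E1) and (E2) gives $|x'^\top R_{i+1}y'|\le C\eta$. This is the first claim.

For the second, apply \eqref{eq:split} with $y=q_{i-1}$. By (E1) and (E4), $\|R_iy^s\|\le8\eta$ and $|R_iy^f|_k\le|R_iy|_k+8\eta\le9\eta$.

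\emph{4. A coupling.} For a unit vector $q$, let
\[
\beta_{i,a}(q)=\Bigl(\sum\nolimits_b(M_i)_{ab}q_b^2\Bigr)^{1/2},\qquad D_i(q)=n^{-1/2}\operatorname{diag}_a\sqrt{1-\beta_{i,a}(q)^2}.
\]
Given $\mathcal T$, the vector $Z_iq$ has law $\mathcal N(R_iq,D_i(q)^2)$. Take fresh independent $\xi_i\sim\mathcal N(0,I_n)$, and define
\[
q_0^\pm=\pm q_0,\qquad z_i^\pm=R_iq_{i-1}^\pm+D_i(q_{i-1}^\pm)\xi_i,\qquad q_i^\pm=U_iz_i^\pm/\|z_i^\pm\| .
\]
For each sign, $(\mathcal T,(q_i^\pm,z_i^\pm)_i)$ has the same law as $(\mathcal T,(\pm q_i,\pm z_i)_i)$. Thus (E4), and with it \eqref{eq:contract}, is likely for both chains.

Let $\Delta_i=q_i^+-q_i^-$ and $e_i=(D_i(q_{i-1}^+)-D_i(q_{i-1}^-))\xi_i$. Write $\beta_a^\pm=\beta_{i,a}(q_{i-1}^\pm)$ and $\psi_a=\min\{1,2(\beta_a^++\beta_a^-)\}$. Then
\[
\Bigl|\sqrt{1-(\beta_a^+)^2}-\sqrt{1-(\beta_a^-)^2}\Bigr|\le\psi_a\|\Delta_{i-1}\| .
\]
Indeed, on the unit sphere both $\beta_{i,a}$ and $(1-\beta_{i,a}^2)^{1/2}$ agree with seminorms bounded by $\|\cdot\|$, so both are $1$-Lipschitz. This settles the case $\psi_a=1$. Otherwise $\beta_a^\pm<1/2$, and the left side is at most $|\beta_a^+-\beta_a^-|(\beta_a^++\beta_a^-)$.

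If $|q|_k\le\eta$, then $\sum_a\beta_{i,a}(q)^2\le n|q|_k^2+\delta n^2/k\le2\eta^2n$. So (E4) for both chains gives $\sum_a\psi_a^2\le32\eta^2n$. The vector $\xi_i$ is independent of $\psi$, and $\E_{\xi_i}\exp(\frac14\sum_a\psi_a^2\xi_{i,a}^2)\le\exp(\frac12\sum_a\psi_a^2)$. By Markov's inequality, it is likely that $\sum_a\psi_a^2\xi_{i,a}^2\le68\eta^2n$. In that case
\begin{equation}\label{eq:e}
\|e_i\|\le9\eta\|\Delta_{i-1}\| .
\end{equation}

\emph{5. The chains merge.} Let $\mathcal G$ be the likely event on which all the above bounds hold and $\|\omega\|\le2\sqrt n$. Put $y_i=z_i^+-z_i^-=R_i\Delta_{i-1}+e_i$. Then
\[
\Delta_i=\frac{U_iy_i}{\|z_i^+\|}+\frac{\|z_i^-\|-\|z_i^+\|}{\|z_i^+\|}\,q_i^- .
\]
On $\mathcal G$ this gives $\|\Delta_i\|\le4\|y_i\|$. By \eqref{eq:e} and the second bound in \eqref{eq:contract}, it also gives
\[
y_{i+1}=\|z_i^+\|^{-1}R_{i+1}U_iy_i+O(\eta\|y_i\|).
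\]
Iterating three times and using the first bound in \eqref{eq:contract} yields $\|y_{i+3}\|\le C\eta\|y_i\|$. We fix $\eta$ so that $C\eta\le1/2$. Since $\|y_1\|\le C$, the choice of $p$ gives $\|\Delta_p\|\le Cn^{-2}$ on $\mathcal G$.

\emph{6. Change of measure.} Let $\mathcal L^\pm=\exp(\gamma\sqrt n\,\omega^\top q_p^\pm-\gamma^2n/2)$. By the equality of laws in part 4, every transcript event $\mathcal A$ satisfies $\PP_{\pm1}(\mathcal A)=\E_0[\mathbf 1_{\mathcal A}\mathcal L^\pm]$, and $\E_0(\mathcal L^\pm)^2=e^{\gamma^2n}$. On $\mathcal G$ we have $|\log(\mathcal L^+/\mathcal L^-)|\le C/n$. By Cauchy--Schwarz,
\[
\E_0|\mathcal L^+-\mathcal L^-|\le e^{C/n}-1+2\bigl(e^{\gamma^2n}\,\PP_0(\mathcal G^c)\bigr)^{1/2}.
\]
This tends to zero once $\gamma^2<c_*$.
\end{proof}

\paragraph{Step II: from the product to a bilinear form.}
Let $\bar n=(p+1)n$. Let $A$ be the $\bar n\times\bar n$ block matrix with $A_{ii}=U_i^\top$ for $0\le i\le p$, with $A_{i,i-1}=-Z_i$, and with all other blocks zero. Define $w$ and $w'$ by
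\begin{equation}\label{eq:sys}
Aw'=(U_0^\top q_0,0,\dots,0),\qquad A^\top w=(0,\dots,0,\omega/\sqrt n).
\end{equation}
The algorithm of Step I knows both right-hand sides.

\begin{lemma}[Bounded entries]\label{lem:bounded}
Let $L=C_1\log n$ with $C_1$ large, and let $\sigma=\pm1$. With $\PP_\sigma$-probability $1-o(1)$, all entries of $A$, $w$ and $w'$ have modulus at most $L/\sqrt n$, and $\gamma/2\le\sigma\,w^\top Aw'\le1$.
\end{lemma}
\begin{proof}
All estimates below hold together with probability $1-o(1)$. We have $|\|z_i\|-1|\le n^{-1/4}$ for all $i$, and $w_i'=\|z_1\|\cdots\|z_i\|\,q_i$. Hence $\|w_i'\|=1+o(1)$ and
\[
w^\top Aw'=\omega^\top w_p'/\sqrt n=\sigma\gamma+o(1).
\]

Put $b_i=U_iw_i$. Then $b_p=\omega/\sqrt n$ and $b_{i-1}=Z_i^\top w_i=(U_iZ_i)^\top b_i$. It follows that $q_{i-1}^\top b_{i-1}=\|z_i\|\,q_i^\top b_i$, so $|q_i^\top b_i|\le1$ for all $i$.

Let $\Pi=I-q_{i-1}q_{i-1}^\top$. Condition on $\omega$, on all $U_j$ and $z_j$, and on the $Z_j$ with $j>i$. These determine $w_i$ and $\Pi$, while $Z_i\Pi$ is still distributed as a fresh Gaussian matrix times $\Pi$. Thus $\|\Pi b_{i-1}\|\le(1+n^{-1/4})\|b_i\|$. We obtain $\|b_{i-1}\|^2\le1+(1+n^{-1/4})^2\|b_i\|^2$, and so $\|w_i\|^2\le Cp$.

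For a fixed orthogonal matrix $O$, replace $(U_i,Z_i)$ by $(U_iO^\top,OZ_i)$; for $i=0$, replace only $U_0$. This preserves the joint law and every $b_j$, and it sends $w_i$ to $Ow_i$. The direction of $w_i$ is therefore uniform on the sphere. The same holds for each $q_i$ with $i\ge1$ and each column of each $U_i$. By a union bound, all entries of these unit vectors and of the $Z_i$ are $O(\sqrt{\log n/n})$. Since $p=O(\log n)$, the lemma follows.
\end{proof}

\paragraph{Step III: from the bilinear form to a noisy circuit.}
Assume $m\ge6\bar n$ and $\alpha\le e^{-\mu}/2$, and work on the event of Lemma~\ref{lem:bounded}. Let $K,\bar w,\bar w'$ be $A,w,w'$ multiplied by $\sqrt n/L$. Their entries lie in $[-1,1]$. Put
\[
n_0=\lfloor m/(6\bar n)\rfloor,\qquad\rho=n_0\mu/m\asymp1/\bar n,\qquad\Psi=\rho^2\,\bar w^\top K\bar w' .
\]
Then $\sigma\Psi\asymp n^{-1/2}\log^{-5}n$.

Choose three disjoint groups $G_1,G_2,G_3$ of $2\bar nn_0$ locations each. Within each group, give every label $(a,s)\in[\bar n]\times\{\pm1\}$ to $n_0$ locations, and write $(a_j,s_j)$ for the label of $j$. Set $r_j=0$ outside the groups. Inside them, set
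\[
r_j=\frac\mu{2m}(1+s_j\zeta_j),\qquad
\zeta_j=\begin{cases}\bar w_{a_j},&j\in G_1,\\ \bar w'_{a_j},&j\in G_2,\\ -\tau\Psi/(\rho\bar n),&j\in G_3.\end{cases}
\]
For large $n$ these rates lie in $[0,\mu/m]$. Their sum is the known number $\mu_0=3\rho\bar n\le\mu/2$. Define
\[
g(\{j,l\})=\alpha s_js_lK_{a_ja_l}\quad(j\in G_1,\ l\in G_2),\qquad g(\{j\})=\alpha s_j\quad(j\in G_3),
\]
and let $g=0$ on all other sets. Take $h=T_{-r}g$. Then $|h|\le e^{2\mu_0}\alpha\le1$, so this is a valid instance. It has $g_1=g$ and $g_\lambda=T_{\tau r}g$.

\begin{lemma}[Responses of the circuit]\label{lem:resp}
For $t\in\{-1,\tau\}$, uniformly in $u$,
\[
e^{t\mu_0}T_{tr}g(u)=O(\alpha/m)+
\begin{cases}
\alpha\,t(t-\tau)\Psi,&u=\emptyset,\\
\alpha\,t\rho\,s_j(K\bar w')_{a_j},&u=\{j\},\ j\in G_1,\\
\alpha\,t\rho\,s_j(K^\top\bar w)_{a_j},&u=\{j\},\ j\in G_2,\\
g(u),&\text{otherwise.}
\end{cases}
\]
\end{lemma}
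\begin{proof}
Use \eqref{eq:T}. A nonzero term requires $|u\oplus v|\le2$. Let $u_0=u$ if $|u|\le3$, and otherwise let $u_0$ be any three elements of $u$. A contributing set $v$ that meets $u$ must meet $u_0$. Such sets have total $|\pi_{tr}|$-mass $O(1/m)$.

The other contributing sets are disjoint from $u$ and have $|v|\le2$. For them,
\[
\pi_{tr}(v)=e^{-t\mu_0}(1+O(1/m))\prod_{j\in v}tr_j .
\]
The sum of $s_jr_j$ over the locations with $a_j=a$ is $\rho\bar w_a$ in $G_1$ and $\rho\bar w_a'$ in $G_2$. Its sum over all of $G_3$ is $-\tau\Psi$. Substituting these sums gives the four cases.
\end{proof}

The main term at $u=\emptyset$ vanishes for $t=\tau$; this is the purpose of $G_3$. For $t=-1$ it equals $\alpha\lambda\Psi$. Since $m\ge n$, for large $n$ we get
\begin{equation}\label{eq:signal}
\sigma\,h(\emptyset)\ge c_1\alpha\,n^{-1/2}\log^{-5}n .
\end{equation}

\paragraph{Step IV: simulating the shots.}
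We now simulate each shot with at most one query of Step I. The simulator returns a random sign. Its intended mean is $g(u)$ at scale factor $1$. At scale factor $\lambda$, it is $e^{-\tau\mu_0}$ times the main term of Lemma~\ref{lem:resp} with $t=\tau$. Means are clipped to $[-1,1]$, so the simulator is defined on every input.

By \eqref{eq:sys}, the simulator knows $K\bar w'$ and $K^\top\bar w$. The only unknown quantities it needs are entries of $\alpha K$ of the form $-\vartheta/L$, where $\vartheta=\alpha\sqrt n(Z_i)_{ab}$. For such an entry it makes one query, receives $Y=\vartheta+\mathcal N(0,1)$, and uses $-\operatorname{clip}(Y/L)$ in its place.

The map $\vartheta\mapsto\E\operatorname{clip}(Y/L)$ is odd and has derivative $\PP(|Y|\le L)/L$. On the event of Lemma~\ref{lem:bounded} we have $|\vartheta|\le\alpha L\le L/2$. The replacement therefore changes the mean by at most $2\alpha e^{-L^2/8}$.

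Fix an instance in that event. Every simulated shot has mean within $C\alpha/n$ of the true mean, and the true mean lies in $[-1/2,1/2]$. The relative entropy per shot is at most $C\alpha^2/n^2$. Suppose $Q\le c_2n^2/\alpha^2$, with $c_2\le\delta$ small. By the chain rule and Pinsker's inequality, the simulated and true runs of any $Q$-shot algorithm are within $1/10$ in total variation.

\paragraph{Step V: choice of parameters.}
Suppose first that $m_\eps$ exceeds a large constant. Set
\[
n=\lfloor c_3m_\eps/\log^{10}m_\eps\rfloor,\qquad\alpha=2\eps\sqrt n\,\log^5n/c_1 .
\]
For small $c_3$ we have $6\bar n\le m$ and $\alpha\le e^{-\mu}/2$, because $m_\eps\le m$ and $\eps^2m_\eps\le1$. By \eqref{eq:signal}, every estimate within $\eps$ of $h(\emptyset)$ has sign $\sigma$.

If a correct algorithm used at most $c_2n^2/\alpha^2$ shots, its simulation would recover $\sigma$ with probability at least $3/4-1/10-o(1)$ under each of $\PP_{\pm1}$. This contradicts Lemma~\ref{lem:chain}. The algorithm therefore needs more than
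\[
c_2n^2/\alpha^2\ge c\,m_\eps\,\eps^{-2}\log^{-20}m_\eps
\]
shots. If $m_\eps$ is bounded, use the constant functions $h=\pm2\eps$ instead. Distinguishing them takes $c\eps^{-2}$ shots.\qed

\subsection{The Efficient Estimator and the Aliasing Example}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:ls}]
Let $\nu=\pi_{(\mu/m)\mathbf 1}$, which is a known product distribution. Put $w=\pi_{-r}/\nu$ and $\Gamma=e^{2\mu}$. By \eqref{eq:T}, we have $|w|\le\Gamma$ and
\[
\E_{v\sim\nu}[w(v)g_2(u\oplus v)]=g_1(u),\qquad\E_{u\sim\nu}[w(u)g_1(u)]=h(\emptyset).
\]
Draw $u_1,\dots,u_n,v_1,\dots,v_n$ independently from $\nu$. Let $B_{st}$ be $1/n$ times the outcome of one shot for $g_2(u_s\oplus v_t)$. Let $a_s$ and $b_t$ be averages of $n$ shots for $g_1(u_s)$ and $g_1(v_t)$. Use the inner product $\langle x,y\rangle=\frac1n\sum_sx_sy_s$ and its norm. The estimator is
\[
\langle b,\hat w\rangle,\qquad\text{where }\hat w\in\arg\min_{\|z\|_\infty\le\Gamma}\|Bz-a\| .
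\]

Put $w^u=(w(u_s))_s$ and $w^v=(w(v_t))_t$. Given $u_s$, the variables $(Bw^v)_s$ and $a_s$ are independent with mean $g_1(u_s)$, and each has variance at most $\Gamma^2/n$. Hence
\[
\E\|B\hat w-a\|^2\le\E\|Bw^v-a\|^2\le2\Gamma^2/n .
\]
In the same way, $\E\|B^\top w^u-b\|^2\le2\Gamma^2/n$. Now
\[
\langle b,\hat w\rangle-h(\emptyset)=\langle b-B^\top w^u,\hat w\rangle+\langle w^u,B\hat w-a\rangle+\bigl(\langle w^u,a\rangle-h(\emptyset)\bigr).
\]
The root-mean-square sizes of the three terms sum to at most $(2\sqrt2\,\Gamma^2+\Gamma)/\sqrt n\le4\Gamma^2/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alias}]
Let $z=2\pi/(\tau\mu)<1$, and split $[m]$ into halves $G_+$ and $G_-$. Put $c_j=\pm\mathrm iz$ on $G_\pm$, and $\varphi(u)=\prod_{j\in u}c_j$. Let $r^\pm$ equal $\mu/m$ on $G_\pm$ and zero elsewhere.

Fix a real $t$ and a sign, and let $p_j=(1-e^{-2tr_j^\pm})/2=tr_j^\pm+O(m^{-2})$. The value $T_{tr^\pm}\varphi(u)$ is a product over locations. The factor for $j\notin u$ is $1-p_j+p_jc_j$. The factor for $j\in u$ is
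\[
(1-p_j)c_j+p_j=(1-p_j+p_jc_j)\bigl(c_j+O(1/m)\bigr).
\]
For large $m$, the quantity $k(z+O(1/m))^{k-1}$ is bounded over $k\ge1$. So, uniformly in $u$,
\[
T_{tr^\pm}\varphi(u)=e^{-t\mu/2}e^{\pm\mathrm i\pi t/\tau}\varphi(u)+O(1/m).
\]
Take $g=\frac12e^{-\mu}\Im\varphi$ and $h^\pm=T_{-r^\pm}g$, so that $|h^\pm|\le1$. At scale factor $1+k\tau$ the shot means are $T_{k\tau r^\pm}g(u)$. They lie in $[-1/2,1/2]$ and differ by $O(1/m)$, since $e^{\mathrm i\pi k}=e^{-\mathrm i\pi k}$. Distinguishing the two instances therefore takes $cm^2$ shots. Their targets are
\[
h^\pm(\emptyset)=\mp\tfrac12e^{-\mu/2}\sin(\pi/\tau)+O(1/m),
\]
and $\sin(\pi/\tau)\ne0$.
\end{proof}

\subsection{Consequences for QFL (Theorem~\ref{thm:qfl})}\label{app:qfl}

\paragraph{Step I: the upper bound in (a).}
Let $L_b=\lceil\log_2(1/b)\rceil$ and $\hat h_0=0$. For $1\le l\le L_b$, let $\hat h_l$ be the median of $O(l)$ runs of Algorithm~\ref{alg} at accuracy $2^{-l}/8$. Markov's and Hoeffding's inequalities give $\E(\hat h_l-h(\emptyset))^2\le4^{-l}$. Computing $\hat h_l-\hat h_{l-1}$ takes at most $c_l=CL_bm_b4^l$ shots.

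With probability $p_l=1/(L_bc_l)$, output $(\hat h_l-\hat h_{l-1})/p_l$. With the remaining probability, output $0$. The expected number of shots is at most $1$. The mean is $\E\hat h_{L_b}$, so the bias is at most $b$. The second moment is at most
\[
\sum_l10\cdot4^{-l}/p_l\le V_b:=Cm_bL_b^3 .
\]
Run at a uniformly random client, this estimator has the same bounds for $f(x)$ and for $\partial_lf(x)$.

\paragraph{Step II: the lower bound in (a).}
Suppose an estimator has bias at most $b$ and variance at most $V$, and uses at most one shot on average. Apply it to $\partial_1f(0)=h(\emptyset)/2$ in \eqref{eq:embed}. Average $k=1+\lfloor8V/b^2\rfloor$ copies, and abort after $8k$ shots. By Chebyshev's and Markov's inequalities, this estimates $h(\emptyset)$ within $4b$ with probability at least $3/4$. Theorem~\ref{thm:lower} gives $k\ge cm_bb^{-2}/\log^{20}(2m_b)$. For small $b$, this is the claimed bound on $V$.

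\paragraph{Step III: part (b).}
The lower bound is Theorem~\ref{thm:lower} combined with Lemma~\ref{lem:embed}.

For the upper bound, $f$ is a trigonometric polynomial of degree at most one in each variable. It is determined by its values on the grid $\{0,2\pi/3,4\pi/3\}^d$. If these values are known within $\eps/C_d$, for a suitable constant $C_d$, the interpolant $\hat f$ satisfies $\sup_x\|\nabla\hat f(x)-\nabla f(x)\|\le\eps$.

Take $b=\eps/(2C_d)$. At each grid point, average $\lceil8\cdot3^dV_b/b^2\rceil$ copies of the random-client estimator. All values are then accurate enough with probability at least $7/8$. Abort if the number of shots exceeds eight times the total number of copies, which happens with probability at most $1/8$. Return a minimizer of $\hat f$.

\paragraph{Step IV: part (c).}
The parameter-shift rule bounds every second partial derivative of $f$ by $1$, so $f$ is $d$-smooth. Take $b=\eps/(2\sqrt d)$, and form $\hat g$ by averaging $\lceil V_b/b^2\rceil$ copies of the random-client estimator for each coordinate. Then $\E\|\hat g-\nabla f(x)\|^2\le\eps^2/2$. Smoothness gives
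\[
f(x-\hat g/d)\le f(x)-\frac{\|\nabla f(x)\|^2}{2d}+\frac{\|\hat g-\nabla f(x)\|^2}{2d}.
\]
Sum this over $R=\lceil8d/\eps^2\rceil$ rounds and use $|f|\le1$. A uniformly chosen iterate satisfies $\E\|\nabla f(\hat x)\|^2\le4d/R+\eps^2/2\le\eps^2$. The expected number of shots is at most $Rd\lceil V_b/b^2\rceil=O(d^3m\,\eps^{-4}\log^3(d/\eps))$.\qed

\end{document}
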